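# Width-adapted Training Reaches the Limit of Outscaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferbach, Everett, Gidel, Paquette and Paquette showed that a suitably scaled momentum method, DANA, improves the compute-optimal loss exponent of SGD on the power law random features model. We determine how far this exponent can be improved by any training algorithm. For data exponent $\alpha$ and target exponent $\beta$ we give an explicit $\eta^\star(\alpha,\beta)$ such that no algorithm using $\mathfrak f$ flops has expected loss below $\mathfrak f^{-\eta^\star}$, up to logarithms. The algorithm may have unlimited memory and may choose adaptively which features to evaluate on which samples. For $\alpha\le2$ we attain $\eta^\star$ in one pass, with memory linear in the parameter count, by training sub-models of different widths. For $\alpha>2$ it is attained when only data access is charged. For $2\alpha>1$, $\eta^\star$ exceeds the exponent of DANA everywhere. For $2\alpha<1$, the compute-optimal exponent of SGD can be improved exactly when $2\beta>1$.

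## 1. Introduction

When model size and training length are balanced, the loss decays as a power of compute, $\mathscr P\asymp\mathfrak f^{-\eta}$ [2, 3]. Ferbach et al. [1] showed that the data alone do not determine $\eta$. On the power law random features (PLRF) model, their dimension-adapted Nesterov acceleration (DANA) *outscales* SGD, meaning that it has a larger exponent. They obtained this above the high-dimensional line $2\alpha=1$ and asked whether it can happen below.

Exponents have since been computed for several other optimizers [8–11]. Each such computation shows that some value is achievable, but leaves open whether another method does better. We therefore ask:

> *What is the largest compute-optimal loss exponent that any training algorithm can achieve?*

**The limit of outscaling.** In [1], compute is the number of samples times the number of parameters, which counts how often a feature is evaluated on a sample. We keep this unit of cost and drop the requirement that every feature be evaluated on every sample. The resulting class contains all momentum schedules, batch sizes and preconditioners. It also contains data reuse, pruning, model growth and ensembles.

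**Main Contributions.** We prove a lower bound on the loss for this entire class, on both sides of the high-dimensional line. We match its exponent with a one-pass, linear-memory algorithm for $\alpha\le2$, which covers the range explored numerically in [1] (Theorem 3.1). At $(\alpha,\beta)=(2,0.7)$, for example, SGD has exponent $0.81$, DANA has $1.22$, and the optimum is $2$.

This settles the question of [1] about $2\alpha<1$ in the compute-optimal regime (Corollary 4.1). We also find a region where no single densely trained model is compute-optimal, whatever its optimizer (Proposition 4.2). The proofs treat the discrete algorithms and the actual random features, without a continuous-time approximation or a deterministic equivalent.

## 2. The PLRF model and the cost of training

**Assumption 1 (Data, targets and features).** Let $\alpha>0$, $\alpha\ne\frac12$, and $\rho:=2\alpha+2\beta-1>0$. Put $D=\mathrm{Diag}(j^{-2\alpha})_{j\le v}$ and $b_j=j^{-\beta}$. The samples $x_1,x_2,\ldots\sim N(0,D)$ and the columns $w_1,\ldots,w_d\sim N(0,I)$ of $W$ are independent. If $2\alpha>1$, then $v=\infty$. If $2\alpha<1$, then $v=\lceil rd\rceil$ for a fixed $r>1$.

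The loss is
$$\mathscr P(\theta)=\mathbb E_x\big(\langle W^\top x,\theta\rangle-\langle x,b\rangle\big)^2=\|D^{1/2}(W\theta-b)\|^2 .$$
This is the model of [1, 4], up to a rescaling of $\theta$.

**Definition 2.1 (Training algorithm).** An algorithm knows $\alpha,\beta,r$ and first chooses $d$. It then requests feature values $\langle w_i,x_a\rangle$ and labels $\langle b,x_a\rangle$, adaptively and possibly at random, and outputs $\theta\in\mathbb R^d$. It has no other access to the samples or to $W$. Each request and each real arithmetic operation costs one flop.

Running $t$ steps of SGD or DANA with batch size $B$ costs $\asymp tBd$, as in [1]. Expected losses average over the samples, $W$ and the algorithm's randomness.

## 3. The optimal scaling law

Define
$$
\eta^\star(\alpha,\beta)=
\begin{cases}
\rho/2, & \beta\le\frac12,\\[2pt]
\alpha, & \beta>\frac12,\ \alpha\ge1,\\[2pt]
\dfrac{\rho}{2\beta+1}, & \beta>\frac12,\ \frac12<\alpha<1,\\[8pt]
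\min\Big\{\dfrac{2\alpha\rho}{2\alpha+\rho},\ \dfrac{\alpha}{1-\alpha},\ \dfrac{\alpha\rho}{(1-2\alpha)\rho+4\alpha^2}\Big\}, & \beta>\frac12,\ \alpha<\frac12 .
\end{cases}
$$

**Theorem 3.1.** *Under Assumption 1, fix $\varepsilon>0$ and let $\mathfrak f$ be large.*

1. *Every algorithm making at most $\mathfrak f$ requests, with unlimited arithmetic and memory, satisfies*
$$\mathbb E\,\mathscr P(\theta)\ \ge\ \mathfrak f^{-\eta^\star}(\log\mathfrak f)^{-C},\qquad C=C(\alpha,\beta,r).$$
2. *If $\alpha\le2$, there is a one-pass algorithm with $O(d)$ memory and at most $\mathfrak f$ flops such that*
$$\mathbb E\,\mathscr P(\theta)\ \le\ \mathfrak f^{-\eta^\star+\varepsilon}.$$
3. *If $\alpha>2$, part 2 holds with $2\eta^\star/\alpha$ in place of $\eta^\star$. If arithmetic and memory are free, $\mathfrak f$ requests suffice for loss $\mathfrak f^{-\eta^\star+\varepsilon}$.*

Thus for $\alpha\le2$ the best expected loss over all algorithms is $\mathfrak f^{-\eta^\star+o(1)}$.

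**Width-adapted training.** For $2\alpha>1$, gradient methods need many steps because a few directions have large curvature. A narrow sub-model already captures those directions, and a step on it is cheap. We arrange nested sub-models in a multigrid recursion, which fits $k$ features in $k^{\max\{2,\alpha\}+\varepsilon}$ flops. For $2\alpha<1$, SGD with a decreasing batch size replaces the recursion.

In both cases we refit the residual a constant number of times on new features. This makes the bias of the fitted model as small as its resolution allows. Averaging independent models then reduces the variance.

**Understanding the lower bound.** There are three obstructions.

- Only about $\sqrt{\mathfrak f}$ features can each be evaluated $\sqrt{\mathfrak f}$ times, so coordinates beyond $\sqrt{\mathfrak f}$ cannot be controlled.
- The algorithm must estimate the orientation of the target relative to the feature distribution. Each request carries little information about it.
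- When $2\alpha<1$, every feature value is dominated by the $v$ weak coordinates, which act as measurement noise.

## 4. Consequences for outscaling

Let $\eta_{\rm SGD}$ and $\eta_{\rm DANA}$ be the compute-optimal exponents tabulated in [1] for SGD and DANA-decaying.

**Corollary 4.1.** *If $2\alpha>1$, the one-pass algorithm of Theorem 3.1 has an exponent larger than $\eta_{\rm DANA}$ for small $\varepsilon$. If $2\alpha<1$, then $\eta^\star=\eta_{\rm SGD}$ for $\beta\le\frac12$ and $\eta^\star>\eta_{\rm SGD}$ for $\beta>\frac12$.*

| $(\alpha,\beta)$ | Phase in [1] | $\eta_{\rm SGD}$ | $\eta_{\rm DANA}$ | $\eta^\star$ |
|---|---|---|---|---|
| $(1.5,\,0.3)$ | Ia | 0.65 | 0.93 | 1.30 |
| $(2,\,0.7)$ | II | 0.81 | 1.22 | 2 |
| $(0.6,\,1.4)$ | III | 0.58 | 0.63 | 0.79 |
| $(0.4,\,0.7)$ | IV | 0.40 | 0.40 | 0.48 |
| $(0.4,\,0.3)$ | Ib | 0.20 | 0.20 | 0.20 |

**Chinchilla scaling returns.** Above the line, DANA-decaying never has the parameter count $d\asymp\mathfrak f^{1/2}$ of [3]. For $\alpha\le2$, our algorithm has $d=\mathfrak f^{1/2-O(\varepsilon)}$ whenever $\beta\le\frac12$ or $\alpha\ge1$. In the remaining region above the line it averages many models, each with $k$ parameters and about $k^2$ flops.

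**A single dense model can be suboptimal.** For smooth targets, no choice of optimizer can replace this division of the budget.

**Proposition 4.2.** *Let $\frac12<\alpha<1$ and $\beta>\alpha+\frac12$. Every algorithm using $n$ samples and $d$ features, with $nd\le\mathfrak f$, has $\mathbb E\mathscr P\gtrsim\mathfrak f^{-2\alpha/(1+\alpha)}$. Moreover $2\alpha/(1+\alpha)<\eta^\star$.*

**Conclusion, limitations and future work.** Theorem 3.1 identifies the limit of outscaling on the PLRF model for $\alpha\le2$. For $\alpha>2$ it determines the exponent in requests, and the exponent in flops remains open. Proving that the latter is below $\eta^\star$ would show that the exponent of matrix multiplication exceeds $2$.

The results concern Gaussian data, noiseless labels and a linear readout. The multigrid constants are large, and we make no claim about performance at practical sizes.

# Appendix

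**Outline.** Appendix A discusses related work and Appendix B lists standard estimates. Appendix C proves the upper bounds, Appendix D the lower bound, and Appendix E the results of Section 4.

**Notation.** Put $\lambda_j=j^{-2\alpha}$, $z_a=D^{-1/2}x_a$, $\psi_i=D^{1/2}w_i$ and $h=D^{1/2}b$. Then $h_j^2=j^{-1-\rho}$ and $\mathscr P(\theta)=\|\Psi\theta-h\|^2$, where $\Psi$ has columns $\psi_i$. Coordinate vectors are $\mathbf e_j$, and a subscript $J$ restricts to a set of coordinates. When $2\alpha<1$ we write $\tau=v^{1-2\alpha}\asymp\operatorname{tr}D$. Constants depend only on $\alpha,\beta,r$ and, in Appendix C, on $\varepsilon$.

## A. Related Work

**Scaling laws on the PLRF.** The model comes from [5], and SGD on it is analyzed in [4, 6, 7]. Later work treats signSGD [8], optimized schedules [9] and momentum with large batches [10, 11]. Yarotsky [12] uses long memory to multiply the time exponent by a factor approaching $\min\{2,2\alpha\}$ on hard targets. These results concern particular families of optimizers applied to one dense model.

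For $\alpha>1$, even a fully accelerated clock $\vartheta(t)=t^2$ in the loss formula of [1] would give only $\min\{\rho,2\alpha\}/(1+\alpha)<\eta^\star$. We know of no earlier compute lower bound for this model that covers all algorithms.

**Recursive solvers.** Recursion on Schur complements is classical [14]. The closest algorithmic work is by Dereziński and Sidford [13]. Their regression solver runs in nearly quadratic time on a stored square matrix with singular values $j^{-\alpha}$, $\alpha<2$, so this threshold already appears there. Our recursion reaches it in one pass with linear memory. Lemma C.2 adapts the range-finder argument of [15].

**Ensembles.** Ruben et al. [16] show that ridge ensembles do not beat a single model at fixed data and total parameter count. We fix compute and give members independent data. Reducing bias by refitting residuals is $L_2$ boosting [17].

**Adaptive measurements.** Charging for each observed attribute appears in [18]. Information bounds for adaptive Gaussian measurements appear in [19].

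## B. Standard estimates

Facts (G1) and (G2) can be found in [15, §10] and [20, §7.3]. Fact (G3) is Wick's formula and (G4) is [21, Corollary 2.4].

**(G1)** If $G$ is standard Gaussian with at most $k$ columns, then $\|MG\|\le\|M\|_F+3\sqrt k\|M\|$ with probability at least $1-e^{-2k}$.

**(G2)** A standard Gaussian $n\times k$ matrix with $n\ge2k$ has least singular value at least $\sqrt n/5$, with probability at least $1-e^{-cn}$.

**(G3)** For $B$ fresh samples, $\hat e=B^{-1}\sum_az_a\langle z_a,e\rangle$ has mean $e$ and covariance $(\|e\|^2I+ee^\top)/B\preceq2\|e\|^2I/B$.

**(G4)** For independent uniform signs $\epsilon$ and any vector $y$,
$$\Pr\big(\|M\epsilon-y\|<\tfrac12\|M\|_F\big)\le2\exp\big(-c\|M\|_F^2/\|M\|^2\big).$$

If $\Psi$ has $k$ columns and $e$ is a known combination of $h$ and $O(k)$ features, the minibatch gradient $\Psi^\top\hat e$ costs $O(Bk)$ flops and $O(k)$ memory. Our one-pass algorithms use samples only in this way.

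## C. Width-adapted training

### C.1 Boosting and averaging

A *fit* takes a residual $e$ and a block $\Psi$ of $k$ new features. From new samples it computes coefficients $\theta$ that are linear in the values $\langle z_a,e\rangle$. Each fit has a *good event* for $\Psi$, invariant under sign changes of coordinates.

For the analysis, put $\mathcal Te=e-\Psi\theta$ on the good event and $\mathcal Te=0$ off it. Let $\sigma_j=\mathbb E\|\mathcal T\mathbf e_j\|^2$.

Fix an integer $q>\rho/(2\alpha)$. A *member* applies $q$ independent fits in succession, starting from $h$. The algorithm averages $M$ independent members.

**Lemma C.1.** *Suppose $\sigma_j\lesssim\min\{1,(j/m)^{2\alpha}\}$. The average $\bar e$ of $M$ independent copies of $\mathcal T_q\cdots\mathcal T_1h$ satisfies*
$$\mathbb E\|\bar e\|^2\lesssim m^{-\rho}+M^{-1}\sum_j\sigma_jh_j^2 .$$

*Proof.* Changing the sign of one coordinate in $e$, in all features and in all samples changes no observed value. So the law of $\mathcal T$ is invariant under conjugation by sign changes, and both $\mathbb E\mathcal T$ and the quadratic form $\mathbb E\|\mathcal Te\|^2$ are diagonal.

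Since $(\mathbb E\mathcal T)_{jj}^2\le\sigma_j$, we get $\|\mathbb E\bar e\|^2\le\sum_j\sigma_j^qh_j^2\lesssim m^{-\rho}$. One member has second moment at most $(\sup_j\sigma_j)^{q-1}\sum_j\sigma_jh_j^2$, and averaging divides the variance by $M$. ∎

### C.2 Above the line: multigrid over sub-models

Let $2\alpha>1$. Write $K_k$ for the Gram matrix of the first $k$ features of a block, and $\Pi_k$ for the projection onto their span.

**Lemma C.2.** *Let $2\le k<k'$, and let $S$ be the Schur complement of $K_k$ in $K_{k'}$. With probability at least $1-Ce^{-ck}$,*
$$k^{1-2\alpha}I\lesssim K_k\lesssim kI,\qquad\|(I-\Pi_k)D^{1/2}\|\lesssim k^{-\alpha},\qquad k'^{\,1-2\alpha}I\lesssim S\lesssim k'k^{-2\alpha}I .$$

*Proof.* The bounds on $K_k$ follow from (G2), applied to the first $2k$ rows, and from (G1).

Split the coordinates after $\lfloor k/2\rfloor$, and split the first $k$ columns of $W$ accordingly into $W_1,W_2$. Given $u=(u_1,u_2)$, take $\theta=W_1^+u_1$. By (G2), $W_1\theta=u_1$ and $\|\theta\|\lesssim\|u\|/\sqrt k$. By (G1), $\|D_2^{1/2}W_2\|\lesssim k^{1/2-\alpha}$. Hence $\|D^{1/2}(u-W\theta)\|\lesssim k^{-\alpha}\|u\|$, which is the second claim.

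It follows that $\|(I-\Pi_k)D^{1/2}\|_F^2\lesssim\sum_j\min\{\lambda_j,k^{-2\alpha}\}\lesssim k^{1-2\alpha}$. Now $S=G^\top D^{1/2}(I-\Pi_k)D^{1/2}G$, where $G$ holds the remaining independent columns, so (G1) bounds $S$ from above. Finally $S\succeq\lambda_{\min}(K_{k'})I$. ∎

Fix a number of levels $L$ and a large integer $p$. Level $\ell$ consists of the first $p^\ell$ features, level $0$ is empty, and $k=p^L$. The good event is that the conclusions of Lemma C.2 hold at all levels. We condition on such a block and write $|u|_K=(\mathbb E\,u^\top Ku)^{1/2}$, with expectation over samples.

At level $\ell$, write the Gram matrix in blocks, with $A$ the Gram matrix of level $\ell-1$:
$$K=\begin{pmatrix}A&F\\F^\top&*\end{pmatrix},\qquad\iota a=(a,0),\qquad Uu=(-A^{-1}Fu,\,u).$$
Then
$$\iota^\top KU=0,\qquad U^\top KU=S,\qquad K^{-1}=\iota A^{-1}\iota^\top+US^{-1}U^\top .\tag{1}$$
The spectrum of $S$ lies in a known interval $[\Lambda_\ell/\kappa,\Lambda_\ell]$ with $\kappa=Cp^{2\alpha}$. The condition number of $K$ is at most $\bar\kappa=Ck^{2\alpha}$.

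Choose $\delta=c\kappa^{-3/2}$ with $c$ small, and $N\asymp\log k$ with $2^{-N}\sqrt{\bar\kappa}\le\delta/2$. Let $\tilde K\theta$ be the minibatch estimate of $K\theta$ from $\lceil2p^\ell/\delta^2\rceil$ fresh samples. It uses only level-$\ell$ features, and (G3) gives
$$|\tilde K\theta-K\theta|_{K^{-1}}\le\delta|\theta|_K .\tag{2}$$

We define three routines at level $\ell$. At level $1$ the first two just return their input.

- **Extend**$(u)$. Start from $\theta=(0,u)$. Repeat $N$ times: $\theta\leftarrow\theta-\iota\,\mathrm{Solve}_{\ell-1}(\iota^\top\tilde K\theta)$. Return $\theta$.
- **Reduce**$(g)$. Start from $g_0=g$. For $t<N$, set $a_t=\mathrm{Solve}_{\ell-1}(\iota^\top g_t)$ and $g_{t+1}=g_t-\tilde K\iota a_t$. Return $\bar a=\sum_ta_t$ and the second block $\bar g$ of $g_N$.
- **Solve**$_\ell(g)$. Compute $(\bar a,\bar g)=\mathrm{Reduce}(g)$. Let $\tilde Su$ denote the output $\bar g$ of $\mathrm{Reduce}(\tilde K\,\mathrm{Extend}(u))$. With $\chi=1-\kappa^{-1/2}$ and $u_0=u_{-1}=0$, run $T=\lceil C\sqrt\kappa\log\kappa\rceil$ heavy-ball steps
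$$u_{t+1}=u_t+\Lambda_\ell^{-1}(\bar g-\tilde Su_t)+\chi^2(u_t-u_{t-1}).$$
Return $\iota\bar a+\mathrm{Extend}(u_T)$.

**Proposition C.3.** *At every level, $|\mathrm{Solve}_\ell(g)-K^{-1}g|_K\le\frac14|g|_{K^{-1}}$.*

*Proof.* We use induction on $\ell$. Every call uses fresh samples, so (2) and the induction hypothesis also apply to random inputs.

*Extend.* Write the iterates as $\theta_t=\iota a_t+Uu$, so that $\iota^\top K\theta_t=Aa_t$. By (1), (2) and induction,
$$|a_{t+1}|_A\le\tfrac14|a_t|_A+\tfrac54\delta|\theta_t|_K\le\tfrac12|a_t|_A+\tfrac54\delta|u|_S .\tag{3}$$
Since $|a_0|_A\le\sqrt{\bar\kappa}\,|u|_S$, we obtain $|\mathrm{Extend}(u)-Uu|_K\le3\delta|u|_S$.

*Reduce.* Let $s_t=|\iota^\top g_t|_{A^{-1}}$. Then $|a_t|_A\le\frac54s_t$, so the sampling error in step $t$ has $K^{-1}$-norm at most $\frac54\delta s_t$. Hence $s_{t+1}\le s_t/2$.

The sampling errors sum to at most $\frac52\delta s_0$, and discarding the first block of $g_N$ costs at most $\sqrt{\bar\kappa}\,s_N$. Therefore $|g-K\iota\bar a-(0,\bar g)|_{K^{-1}}\le3\delta|g|_{K^{-1}}$. By (1),
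$$|\bar a-A^{-1}\iota^\top g|_A\le3\delta|g|_{K^{-1}},\qquad|\bar g-U^\top g|_{S^{-1}}\le3\delta|g|_{K^{-1}} .\tag{4}$$
Combining the bounds for both routines with (2) gives $|\tilde Su-Su|_{S^{-1}}\le11\delta|u|_S$.

*Heavy ball.* Let $u^*=S^{-1}\bar g$. For each eigenvalue $s$ of $S$ we have $1+\chi^2-s/\Lambda_\ell=2\chi\cos\phi$ with $\phi$ real. The impulse response of the recursion is therefore $\chi^t\sin((t+1)\phi)/\sin\phi$. Its modulus is at most $(t+1)\chi^t$, and these bounds sum to $\kappa$. Also $|\Lambda_\ell^{-1}y|_S\le|y|_{S^{-1}}$. Thus
$$|u_t-u^*|_S\le(2t+1)\chi^t|u^*|_S+11\delta\kappa\max_{t'<t}|u_{t'}|_S .$$
As $(2t+1)\chi^t\le2\sqrt\kappa$ and $11\delta\kappa\le\frac12$, every iterate has $|u_t|_S\le6\sqrt\kappa|u^*|_S$. Substituting this bound and the choices of $T$ and $\delta$ gives $|u_T-u^*|_S\le\frac1{10}|u^*|_S$.

By (1), (4) and the bound on Extend, the total error is at most $(\frac1{10}+C\delta)|g|_{K^{-1}}\le\frac14|g|_{K^{-1}}$. ∎

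**The multigrid fit.** Start from $\theta_0=0$ and write $e_t=e-\Psi\theta_t$. For $t<N$, set $\theta_{t+1}=\theta_t+\mathrm{Solve}_L(\Psi^\top\hat e_t)$, using the level-$L$ batch size. The computation in (3), applied to $\Pi_ke_t$, yields
$$(\mathbb E\|e_N\|^2)^{1/2}\le2\|(I-\Pi_k)e\|+2^{-N}\|e\| .$$
By Lemma C.2 and $2^{-N}\lesssim k^{-\alpha}$,
$$\sigma_j\lesssim\min\{1,(j/k)^{2\alpha}\}.\tag{5}$$

A call at level $\ell$ makes at most $X=Cp^\alpha\log^2p$ calls at level $\ell-1$. It also processes at most $X$ minibatches, each costing $O(p^{2\ell+6\alpha})$. The fit therefore costs
$$\lesssim N\sum_{\ell=1}^LX^{L-\ell+1}p^{2\ell+6\alpha}\lesssim k^{\max\{2,\alpha\}+8\alpha/L}\tag{6}$$
flops. Each level stores $O(1)$ vectors, so the memory is $O(k)$.

### C.3 Below the line: SGD with decreasing batches

Let $2\alpha<1$, $2\le m\le d$ and $T=\lceil m^{2\alpha}\rceil$. Suppose $\tau T\lesssim k\le d$, and put $H=\Psi\Psi^\top/k$.

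The good event is that the $i$th eigenvalue of $H$ is $\lesssim\lambda_i+\tau/k$ for every $i\le k$. Removing the first $i-1$ rows of $\Psi$ and applying (G1) shows that it has probability at least $1-ke^{-2k}$. Choose a constant $\gamma$ with $\gamma\|H\|\le1$ on this event.

**The SGD fit.** From $\theta_0=0$, run $T$ steps $\theta_{t+1}=\theta_t+(\gamma/k)\Psi^\top\hat e_t$ with batch sizes
$$B_t=\lceil n/(t+1)\rceil,\qquad n=C\,(m+T^2\tau^2/k)\log^2d .$$

**Proposition C.4.** *This fit satisfies $\sigma_j\lesssim\min\{1,\ (j/m)^{4\alpha}+\tau j^{2\alpha}/k\}$.*

*Proof.* Condition on a good block. Let $\omega_i\in[0,1]$ be the eigenvalues of $\gamma H$, and let $P_t=\mathbb E\|e_t\|^2$. The sampling errors are martingale differences, so (G3) gives
$$P_t\le\|(I-\gamma H)^te\|^2+\sum_{s<t}\frac{2P_s}{B_s}\sum_i\omega_i^2(1-\omega_i)^{2(t-1-s)} .\tag{7}$$
For $t\le T$, splitting at $s+1=t/2$ shows that
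$$\sum_{s<t}\frac{(t+1)^2}{s+1}\,\omega^2(1-\omega)^{2(t-1-s)}\lesssim\min\{T\omega,T^2\omega^2\}\log d .$$
Using $k^{1-4\alpha}\le\tau^2/k$, we also have
$$\sum_i\min\{T\omega_i,T^2\omega_i^2\}\lesssim\sum_{i\le m}T\lambda_i+\sum_{m<i\le k}T^2\lambda_i^2+\frac{T^2\tau^2}k\lesssim\Big(m+\frac{T^2\tau^2}k\Big)\log d .$$

Let $Z=\max_{t\le T}(t+1)^2P_t$ and multiply (7) by $(t+1)^2$. For $C$ large in the definition of $n$, the noise term is then at most $Z/2$. Put $\varphi(\omega)=\min\{1,1/(T\omega)\}$. Since $(t+1)(1-\omega)^t\le(T+1)\varphi(\omega)$, we conclude that
$$P_T\le Z/(T+1)^2\le2\|\varphi(\gamma H)e\|^2 .$$

Finally, $\lambda_j\mathbf e_j=H\mathbf e_j+(D-H)\mathbf e_j$ gives
$$\lambda_j\|\varphi(\gamma H)\mathbf e_j\|\le(\gamma T)^{-1}+\|(D-H)\mathbf e_j\| .$$
The claim follows from $\mathbb E\|(D-H)\mathbf e_j\|^2\lesssim\lambda_j\tau/k$ and $\varphi\le1$. ∎

### C.4 Proof of Theorem 3.1, parts 2 and 3

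**The case $\frac12<\alpha\le2$.** By (5) and Lemma C.1 with $m=k$,
$$\mathbb E\|\bar e\|^2\lesssim k^{-\rho}+M^{-1}k^{-\min\{\rho,2\alpha\}}\log k .$$
If $\beta\le\frac12$ or $\alpha\ge1$, take $M=1$ and $k\asymp\mathfrak f^{1/2}$. Otherwise take $k\asymp\mathfrak f^{1/(2\beta+1)}$ and $M=\lceil\mathfrak f/k^2\rceil$. The bound is $\lesssim\mathfrak f^{-\eta^\star}\log\mathfrak f$ in both cases. By (6) the cost is $\lesssim\mathfrak f^{1+4\alpha/L}$. Take $L$ large and rescale the budget.

**The case $\alpha<\frac12$.** Put
$$\mu=\min\{1,2\alpha/\rho\},\qquad\nu=\max\{\mu,\ 1-2\alpha,\ 1-4\alpha(1-\mu)\}\le1 .$$
The definition of $\eta^\star$ then reads
$$\eta^\star=\min\{\rho,2\alpha\}/(1+\nu).\tag{8}$$
Take $m=\lceil d^\mu\rceil$, $k=\lfloor\min\{d/q,\tau T^2\}\rfloor$ and $M=\lfloor d/(qk)\rfloor$. Then $k\gtrsim\tau T$, so Proposition C.4 and Lemma C.1 apply. Using $k\le\tau T^2$,
$$\mathbb E\|\bar e\|^2\lesssim m^{-\rho}+\frac kd\Big(m^{-\rho}+m^{-4\alpha}+\frac\tau km^{(1-2\beta)_+}\Big)\log d\lesssim d^{-\min\{\rho,2\alpha\}}\log d .$$
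Each fit uses $O(n\log d)$ samples. The total cost is
$$\lesssim d\,(m+\tau+T^2\tau^2/d)\log^3d\asymp d^{1+\nu}\log^3d,$$
which gives the exponent (8).

**Bad events.** When all blocks are good, the true residual equals $\bar e$. All widths are positive powers of $\mathfrak f$, so some block is bad with probability at most $\exp(-\mathfrak f^{c})$.

Let the algorithm output $0$ if $\|\theta\|>\mathfrak f^{C'}$. The bad event then contributes negligibly, by Cauchy–Schwarz. On the good event, the second moment of $\theta$ is bounded by a fixed power of $\mathfrak f$. For multigrid this follows from $K_k\gtrsim k^{1-2\alpha}I$, and for SGD from (G3) and $P_t\le Z$. So for $C'$ large, Markov's inequality shows that truncation adds at most $\mathfrak f^{-\eta^\star}$ to the expected loss.

**The case $\alpha>2$.** One member costs $k^{\alpha+8\alpha/L}$ and has loss $\lesssim k^{-2\eta^\star}\log k$. This proves the first claim of part 3.

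For the second, use least squares on $k$ features and $2k+1$ samples, which needs $O(k^2)$ requests. The residual $\langle(I-\Pi_k)h,z\rangle$ is independent of the feature values, so the inverse Wishart mean gives expected loss
$$2\,\mathbb E\|(I-\Pi_k)h\|^2\lesssim k^{-2\eta^\star}\log k .$$
The inequality follows from sign symmetry and Lemma C.2. ∎

## D. Lower bounds for all algorithms

We may assume that the algorithm is deterministic. After numbering samples and features in order of first use, all indices are at most $\mathfrak f$. Let $n_i$ be the number of samples on which feature $i$ is evaluated, so $\sum_in_i\le\mathfrak f$.

A weight on an unevaluated feature only adds independent centered noise. We therefore set such weights to zero and omit them from sums. Write $\mathcal E=\mathbb E\mathscr P(\theta)$.

### D.1 Adaptive Gaussian measurements

**Lemma D.1.** *Let $g_1,\ldots,g_N$ be independent standard Gaussian vectors, and let $s_i$ be fixed vectors. A procedure makes a bounded number of adaptive measurements $\langle u,g_i+s_i\rangle$. Let $P_i$ project onto the span of the vectors used on index $i$.*

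*(a) Given the answers, the vectors $(I-P_i)g_i$ are independent with laws $N(0,I-P_i)$.*

*(b) The Kullback–Leibler divergence of the answers from their law with zero shifts is $\frac12\mathbb E\sum_i\|P_is_i\|^2$.*

*(c) For a fixed unit vector $u$, put $M_i=\langle u,P_ig_i\rangle$ and $V_i=\|P_iu\|^2$. Then*
$$\mathbb E\sum_iM_i^2=\mathbb E\sum_iV_i,\qquad\mathbb E\exp\Big(\tfrac14\sum_iM_i^2-\tfrac12\sum_iV_i\Big)\le1 .$$

*Proof.* Orthonormalize the measurements on each index as they are made. Given the past, each nonredundant answer is then $N(\langle u,s_i\rangle,1)$ and is independent of the unmeasured components. Induction gives (a), and the chain rule gives (b).

By (a), $\langle u,g_i\rangle$ has conditional law $N(M_i,1-V_i)$. Computing $\mathbb E\sum_i\langle u,g_i\rangle^2=N$ by conditioning gives the first identity. Doing the same for $\mathbb E\exp(\frac14\sum_i\langle u,g_i\rangle^2)=2^{N/2}$ gives
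$$\mathbb E\prod_i(1+V_i)^{-1/2}\exp\frac{M_i^2}{2(1+V_i)}=1 .$$
The second claim follows because $0\le V_i\le1$. ∎

Suppose $2\alpha>1$ and condition on the samples. By (a), feature $i$ contributes conditional variance $\theta_i^2\operatorname{tr}D(I-P_i)\ge\theta_i^2\sum_{j>n_i}\lambda_j$. Hence
$$\mathbb E\sum_i\theta_i^2\,n_i^{1-2\alpha}\lesssim\mathcal E\qquad(2\alpha>1).\tag{9}$$

If $2\alpha<1$, the span of $W$ is a uniformly random $d$-dimensional subspace. Hence
$$\mathcal E\ge v^{-2\alpha}(1-d/v)\|b\|^2\gtrsim v^{-\min\{\rho,2\alpha\}}\qquad(2\alpha<1).\tag{10}$$

### D.2 Coordinates beyond $\sqrt{\mathfrak f}$

For $J=(k,2k]$ with $2k\le v$, put $\bar b=b_J/\|b_J\|$, $\bar x_a=x_{a,J}/(\operatorname{tr}D_J)^{1/2}$ and $\bar w_i=w_{i,J}/\sqrt k$.

**Lemma D.2.** *Let $s\ge1$ and $k\ge C_0s\log\mathfrak f$. With probability at least $1-e^{-ck}$, every combination of $\bar b$, at most $s$ vectors $\bar x_a$ and at most $s$ vectors $\bar w_i$, with unit coefficient vector, has squared norm in $[\frac12,\frac32]$.*

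*Proof.* A fixed combination is Gaussian, with mean squared norm $1$ and covariance of operator norm $O(1/k)$. Its squared norm is within $\frac14$ of $1$ except with probability $2e^{-c'k}$. Take a union bound over the at most $\mathfrak f^{2s}$ supports and a $\frac14$-net of size $9^{2s+1}$ on each. ∎

Set $k_0=\big\lceil C_0\lceil\sqrt{\mathfrak f}\rceil\log\mathfrak f\big\rceil$.

**Proposition D.3.** *If $k_0\le k\le v/2$, then with probability at least $0.99$,*
$$k^{-\rho}+k^{1-2\alpha}\|\theta\|^2\lesssim\mathcal E .$$

*Proof.* Let $s=\lceil\sqrt{\mathfrak f}\rceil$. Let $\mathcal H$ be the features, and $\mathcal R$ the samples, that occur in more than $s$ requests. Each set has at most $s$ elements.

Condition on the samples and on all coordinates of $W$ outside $J$. A feature request then measures $w_{i,J}$ along $\bar x_a$. After the algorithm stops, measure $w_{i,J}$ completely for $i\in\mathcal H$. Let $P_i$ be the resulting projections in $\mathbb R^J$, and let $\hat W$ have columns $P_iw_{i,J}$. By Lemma D.1(a),
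$$\mathbb E\big[\|b_J-\hat W\theta\|^2+(k-s)\|\theta_{\mathcal H^c}\|^2\big]\le(2k)^{2\alpha}\mathcal E .\tag{11}$$

Let $Q$ project onto the orthogonal complement of $\{\bar x_a:a\in\mathcal R\}$. We claim that $\|Q\hat W\|^2\lesssim k$ with probability $1-o(1)$.

Work on the event of Lemma D.2, and let $u$ be a unit vector in the range of $Q$. Write $\deg(a)$ for the number of requests involving sample $a$. Then
$$\sum_i\|P_iu\|^2\le|\mathcal H|+2\sum_{a\notin\mathcal R}\deg(a)\langle u,\bar x_a\rangle^2\le4s .$$
The first inequality uses the lower bound of Lemma D.2. For the second, the degrees are at most $s$ and sum to at most $s^2$. The weighted sum is therefore at most $s$ times the sum of the $s$ largest values $\langle u,\bar x_a\rangle^2$, which is at most $\frac32s$.

For every possible $\mathcal R$, fix a $\frac14$-net of the unit sphere in the range of $Q$. These nets depend only on the samples and contain $e^{O(k)}$ points in total. By Lemma D.1(c) and a union bound, with probability at least $1-e^{-k}$ every net point satisfies
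$$\|\hat W^\top u\|^2\le2\sum_i\|P_iu\|^2+Ck .$$
This proves the claim.

Lemma D.2 also gives
$$\Big\|Q\Big(b_J-\sum_{i\in\mathcal H}\theta_iw_{i,J}\Big)\Big\|^2\ge\tfrac12\big(\|b_J\|^2+k\|\theta_{\mathcal H}\|^2\big).$$
Together with the claim, this yields
$$\|b_J\|^2+k\|\theta\|^2\lesssim\|b_J-\hat W\theta\|^2+k\|\theta_{\mathcal H^c}\|^2 .$$
Apply Markov's inequality to (11), and use $\|b_J\|^2\asymp k^{1-2\beta}$. ∎

If $2\alpha<1$ and $v\ge2k_0$, the choice $k=\lfloor v/2\rfloor$ gives
$$\|\theta\|^2\lesssim\mathcal E/\tau\quad\text{with probability at least }0.99.\tag{12}$$

### D.3 Noise from the weak coordinates

For a set $S$ of samples, let $P_S$ project onto their span. Define
$$Y(u)=\max_{S\ne\emptyset}\|P_Su\|^2/|S| .$$
Whatever the algorithm requests, its projections satisfy $\sum_i\|P_iu\|^2\le\mathfrak f\,Y(u)$.

**Lemma D.4.** *If $2\alpha<1$ and $v\ge2k_0$, then $\mathbb EY(u)\lesssim(u^\top Du/\tau)\log\mathfrak f$ for every fixed $u$.*

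*Proof.* Apply Lemma D.2 with $k=\lfloor v/2\rfloor$. Except with probability $e^{-cv}$, every set of at most $cv/\log\mathfrak f$ samples has Gram matrix $\gtrsim\tau I$. For these sets,
$$\|P_Su\|^2/|S|\lesssim\max_a\langle x_a,u\rangle^2/\tau,$$
and the right side has the claimed expectation. For larger sets, and on the exceptional event, use $\|P_Su\|^2\le\|u\|^2\le v\,u^\top Du/\tau$. ∎

**Proposition D.5.** *If $2\alpha<1$ and $v\ge\max\{2k_0,2m\}$, then*
$$\mathcal E\gtrsim\min\Big\{m^{-\rho},\ \frac{\tau^2m^{4\alpha-\rho}}{\mathfrak f\log\mathfrak f}\Big\}.$$

*Proof.* Let $J=(m,2m]$ and $u=b_J/\|b_J\|$. Let $\hat W$ be the conditional mean of $W$ given the samples and the answers. Then
$$\|b_J\|=\langle u,b\rangle\le(2m)^\alpha\|D^{1/2}(b-\hat W\theta)\|+\|\theta\|\,\|\hat W^\top u\| .$$
Jensen's inequality gives $\mathbb E\|D^{1/2}(b-\hat W\theta)\|^2\le\mathcal E$. Lemmas D.1(c) and D.4 give $\mathbb E\|\hat W^\top u\|^2\lesssim m^{-2\alpha}\tau^{-1}\mathfrak f\log\mathfrak f$. By Markov's inequality and (12),
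$$m^{1-2\beta}\lesssim\mathcal E\,\big(m^{2\alpha}+m^{-2\alpha}\tau^{-2}\,\mathfrak f\log\mathfrak f\big),$$
which is the claim. ∎

### D.4 The orientation of the target is hidden

The preceding bounds hold even if the samples are revealed in the eigenbasis of $D$. For the last bound we reveal them in a different, randomly signed basis.

Let $J=(m,2m]$ with $m$ large. Let $\tilde h$ be the restriction of $h$ to $\{1\}\cup J$, and put $\xi_i=\langle\tilde h,\psi_i\rangle$. The $\xi_i$ are centered Gaussians of variance $1+o(1)$.

**Lemma D.6.** *The orthogonal complement of $\tilde h$ in $\mathbb R^{\{1\}\cup J}$ has an orthonormal basis $(u_l)_{l\in J}$ such that*
$$\langle u_l,\psi_i\rangle=\sqrt{\lambda_l'}\,(g_{il}+\kappa_l\xi_i),\qquad\lambda_l'\asymp m^{-2\alpha},\quad\kappa_l\asymp m^{-\beta},$$
*where the $g_{il}$ are independent standard Gaussians, independent of the $\xi_i$.*

*Proof.* Work in $\mathbb R^{\{1\}\cup J}$. The covariance of $\psi_i$ given $\xi_i$ is $\Sigma=D-D\tilde h\tilde h^\top D/(\tilde h^\top D\tilde h)$.

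Suppose $\lambda'$ is a root of $\Phi(\lambda')=\sum_j\lambda_j\tilde h_j^2/(\lambda_j-\lambda')$, and put $u=(D-\lambda')^{-1}D\tilde h$. Then $u\perp\tilde h$ and $\tilde h^\top Du=\tilde h^\top D\tilde h$. Hence $\Sigma u=\lambda'u$, and the regression coefficient of $\langle u/\|u\|,\psi_i\rangle$ on $\xi_i$ is $1/\|u\|$.

Take $\lambda'=\lambda_l(1+th_l^2)$ with $t\in[\frac12,2]$. Since $h_l^2\asymp m^{-1-\rho}$, we have $|\lambda_j/(\lambda_j-\lambda')|\lesssim m/|j-l|$ for $j\in J\setminus\{l\}$. Therefore
$$\Phi(\lambda')=1-1/t+o(1),\qquad\|u\|^2=(th_l)^{-2}+O(1+m^{1-\rho})\asymp h_l^{-2}.$$
So there is a root $\lambda_l'$ with $t=1+o(1)$. These $m$ roots are distinct, and their normalized eigenvectors form the basis. Finally $\kappa_l\asymp h_l/\sqrt{\lambda_l}\asymp m^{-\beta}$. ∎

Put $\tau_m=m^{1-2\alpha}$ if $2\alpha>1$, and $\tau_m=\tau$ if $2\alpha<1$.

**Proposition D.7.** *Let $\alpha<1$, $m\ge\log\mathfrak f$ and $v\ge\max\{2k_0,4m\}$. If $\mathfrak f\log^3\mathfrak f\le\tau_mm^{1+\rho}$, then $\mathcal E\gtrsim m^{-\rho}$.*

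*Proof.* We may assume $\mathcal E\le m^{-\rho}$.

*Step 1: random signs.* Draw independent uniform signs $(\epsilon_l)_{l\in J}$. Use the orthonormal basis formed by $\tilde h/\|\tilde h\|$, the vectors $\epsilon_lu_l$, and the remaining coordinate vectors. Put $\zeta=(\epsilon_l\kappa_l)_{l\in J}$, extended by zero.

Reveal the $\xi_i$ and the coordinates of all $z_a$ in this basis. They are independent of $\epsilon$, and they determine the labels. By Lemma D.6, a feature request now returns a known quantity plus
$$\langle x_a',w_i'\rangle,\qquad w_i'=g_i+\xi_i\zeta .$$
These vectors are indexed by $j\ge2$. The $g_i$ are standard Gaussian and independent of $\epsilon$ and of the revealed data. The $x_a'$ are known, with independent Gaussian coordinates of variance $\lambda_j'$ on $J$ and $\lambda_j$ elsewhere.

Define $P_i$ and $Y$ using the $x_a'$. Let $\mathcal O$ consist of the revealed data and the answers.

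*Step 2: $\mathcal O$ says little about $\epsilon$.* We claim that
$$\mathbb EY(\zeta)\lesssim m^{-\rho}\tau_m^{-1}\log\mathfrak f .$$
For $2\alpha<1$ this follows from Lemma D.4, whose proof applies unchanged to the $x_a'$.

For $2\alpha>1$, let $\kappa_*=\max_l\kappa_l$. For a projection $P$ of rank $n$ and a standard Gaussian $g$,
$$\mathbb E\,e^{\|P\zeta\|^2/(4\kappa_*^2)}=\mathbb E\,e^{\langle Pg,\zeta\rangle/(\sqrt2\kappa_*)}\le\mathbb E\,e^{\|Pg\|^2/4}=2^{n/2}.$$
A union bound gives $\Pr(Y(\zeta)>t\kappa_*^2)\le\sum_{n\ge1}(\sqrt2\,\mathfrak f\,e^{-t/4})^n$. This proves the claim, because $\kappa_*^2\asymp m^{-2\beta}=m^{-\rho}/\tau_m$.

The $\xi_i$ are independent of $Y(\zeta)$. By Lemma D.1(b), the mutual information satisfies
$$I(\epsilon;\mathcal O)\le\tfrac12\mathbb E\sum_i\xi_i^2\|P_i\zeta\|^2\le\tfrac12\,\mathfrak f\;\mathbb E\max_i\xi_i^2\;\mathbb EY(\zeta)=o(m).\tag{13}$$

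*Step 3: the error depends on $\epsilon$.* The target has zero coordinates on $J$ in the new basis. By Lemma D.1(a), the mean of $\sum_i\theta_iw'_{i,J}$ given $(\mathcal O,\epsilon)$ is
$$R=\sum_i\theta_i(P_iw_i')_J+\big(\langle\xi,\theta\rangle I-A\big)\zeta,\qquad A=\sum_i\theta_i\xi_i(P_i)_{JJ}.$$
Everything here except $\zeta$ is determined by $\mathcal O$. Jensen's inequality gives $\mathcal E\gtrsim m^{-2\alpha}\mathbb E\|R\|^2$.

Let $t_i=\operatorname{tr}(P_i)_{JJ}\le\min\{n_i,m\}$. With probability at least $0.99$,
$$\Big(\sum_i|\theta_i|t_i\Big)^2\lesssim\mathcal E\,\mathfrak f\,m/\tau_m .$$
For $2\alpha<1$ this follows from Cauchy–Schwarz, (12) and $t_i^2\le mn_i$. For $\frac12<\alpha<1$ it follows from Cauchy–Schwarz, (9), Markov's inequality and $t_i^2n_i^{2\alpha-1}\le m^{2\alpha}n_i$.

The nuclear norm satisfies $\|A\|_*\le\max_i|\xi_i|\sum_i|\theta_i|t_i$. Also $\langle\xi,\theta\rangle-\|\tilde h\|^2=\langle\tilde h,\Psi\theta-h\rangle$ has second moment $o(1)$. By the hypothesis on $m$, the event
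$$\Omega=\big\{\|A\|_*\le m/8,\ \ \tfrac12\le\langle\xi,\theta\rangle\le2\big\}$$
therefore has probability at least $0.9$.

*Step 4: Fano's inequality.* On $\Omega$, at least $m/2$ eigenvalues of the symmetric matrix $\langle\xi,\theta\rangle I-A$ lie in $[\frac14,\frac94]$. Project $R$ onto their eigenspace. The result has the form $M\epsilon-y$, with $M,y$ determined by $\mathcal O$, $\|M\|\lesssim m^{-\beta}$ and $\|M\|_F^2\gtrsim m^{1-2\beta}$.

If $\epsilon$ and $\mathcal O$ were independent, (G4) would give the event $\Omega'=\Omega\cap\{\|R\|^2<cm^{1-2\beta}\}$ probability at most $2e^{-c'm}$. Data processing for the indicator of $\Omega'$, together with (13), gives
$$\Pr(\Omega')\le\frac{I(\epsilon;\mathcal O)+\log2}{c'm-\log2}=o(1).$$
Hence $\mathbb E\|R\|^2\gtrsim m^{1-2\beta}$, and $\mathcal E\gtrsim m^{-\rho}$. ∎

### D.5 Proof of Theorem 3.1, part 1

**Above the line.** Proposition D.3 gives $\mathcal E\gtrsim k_0^{-\rho}$, which settles $\beta\le\frac12$. If $\beta>\frac12$ and $\alpha<1$, apply Proposition D.7 with $m=\lceil(\mathfrak f\log^3\mathfrak f)^{1/(2\beta+1)}\rceil$.

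Let $\alpha\ge1$, and assume that $\mathcal E$ is smaller than a small constant. By (9) and Proposition D.3, the following hold together with positive probability:
$$\Big|\sum_i\theta_iw_{i1}\Big|\ge\tfrac12,\qquad\max_iw_{i1}^2\lesssim\log\mathfrak f,\qquad\sum_i\theta_i^2\min\{n_i,k_0\}^{1-2\alpha}\lesssim\mathcal E .$$
Since $\sum_i\min\{n_i,k_0\}^{2\alpha-1}\le\mathfrak f\,k_0^{2\alpha-2}$, Cauchy–Schwarz gives $1\lesssim\mathcal E\,\mathfrak f\,k_0^{2\alpha-2}\log\mathfrak f$. This is the exponent $\alpha$.

**Below the line.** If $v<2k_0$, then (10) suffices, by (8) and $\nu\le1$. Assume $v\ge2k_0$. Proposition D.3 again settles $\beta\le\frac12$.

Let $\beta>\frac12$, so that $\mu=2\alpha/\rho<1$. Put $v_0=\mathfrak f^{1/(1+\nu)}$ and $m_0=v_0^\mu$. Then $\mathfrak f^{-\eta^\star}=v_0^{-2\alpha}=m_0^{-\rho}$. If $v\le v_0$, use (10). Otherwise $\tau\ge v_0^{1-2\alpha}$, and there are three cases.

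- If $\nu=\mu$, then $\mathfrak f\le\tau m_0^{1+\rho}$. Apply Proposition D.7 with $m=\lceil m_0\log^3\mathfrak f\rceil$.
- If $\nu=1-2\alpha$, apply Proposition D.5 with $m=1$.
- If $\nu=1-4\alpha(1-\mu)$, apply Proposition D.5 with $m=\lceil m_0\rceil$.

Each case gives $\mathcal E\ge v_0^{-2\alpha}(\log\mathfrak f)^{-C}$. ∎

## E. Comparison with dense training

*Proof of Corollary 4.1.* Let $2\alpha>1$ and put $\ell=4\alpha^2/(4\alpha-1)>\max\{1,\alpha\}$. In Phases Ia, IIa and IIIa of [1],
$$\eta_{\rm DANA}=\frac{\min\{\rho,2\alpha\}}{1+\ell}<\frac{\min\{\rho,2\alpha\}}{\max\{2,\alpha\}},$$
and Theorem 3.1 attains at least the right side. In Phases IIb and IIIb we have $\alpha<2$. With $\beta'=\min\{\alpha,\beta\}$,
$$\eta_{\rm DANA}=\frac{2\alpha+2\beta'-1}{2\beta'+\ell}<\frac{2\alpha+2\beta'-1}{2\beta'+1}\le\eta^\star(\alpha,\beta')\le\eta^\star(\alpha,\beta).$$

Let $2\alpha<1$. For $\beta\le\frac12$, both exponents equal $\rho/2$. For $\beta>\frac12$, $\eta_{\rm SGD}$ is at most the value obtained by balancing population bias against model capacity, which is the Phase Ic formula of [1]. That value is $2\alpha/(1+\nu_0)$ with $\nu_0=1-2\alpha(1-\mu)$. Since $0<\mu<1$, $\nu_0$ exceeds all three terms defining $\nu$. Now use (8). ∎

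*Proof of Proposition 4.2.* We may assume that $n$ and $d$ exceed a large constant, that $\mathcal E$ is small, and that all $nd$ feature values are requested. Let $P$ project onto the span of the samples. By Lemma D.1(a),
$$\mathcal E=\mathbb E\|h-D^{1/2}PW\theta\|^2+\mathbb E\big[\|\theta\|^2\operatorname{tr}D(I-P)\big].$$

With probability at least $\frac12$ we have $|\sum_i\theta_iw_{i1}|\ge\frac12$ and $\sum_iw_{i1}^2\le4d$, so $\|\theta\|^2\gtrsim1/d$. The second term is therefore $\gtrsim n^{1-2\alpha}/d\gtrsim n^{2-2\alpha}/\mathfrak f$.

Write $D^{1/2}PW\theta=\sum_ac_aDz_a$. The same argument on its first coordinate gives $\|c\|^2\gtrsim1/n$ with probability at least $\frac12$. By (G2), its restriction to $J=(2n,4n]$ then has norm $\gtrsim n^{-2\alpha}$, except with probability $e^{-c'n}$. But $\|h_J\|\asymp n^{-\rho/2}$ and $\rho>4\alpha$. So the first term is $\gtrsim n^{-4\alpha}$.

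Minimizing $n^{-4\alpha}+n^{2-2\alpha}/\mathfrak f$ over $n$ gives $\mathcal E\gtrsim\mathfrak f^{-2\alpha/(1+\alpha)}$. Finally, for $\alpha<1$ the exponent $\rho/(2\beta+1)$ is strictly increasing in $\beta$, and it equals $2\alpha/(1+\alpha)$ at $\beta=\alpha+\frac12$. ∎
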